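# When Is a Hard Perturbation Limit Free? D-Optimal Probing of ARMAX Systems in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probing of a closed-loop ARMAX system under one hard limit, placed on the perturbation of its output or of its input. Let $p$ be the number of plant parameters. The limited signal and the noise model define a polynomial of degree $n$, assumed to have no zeros on the unit circle. If $n\le p/2$, a two-valued perturbation attains exactly the accuracy of the D-optimal frequency-domain design, which limits only power. This holds at every noise level for estimators that take no plant information from the noise, and below an explicit noise level for the prediction error method. For the former estimators we find the asymptotically sharp worst-case efficiency at every ratio $n/p<1$. It leaves the value one exactly at $1/2$. We also show that, for ARX systems with a bounded probe and proportional control, the usual one-step-ahead design is asymptotically equivalent to random signs. For these systems, under the order and noise conditions above, a different recursive binary design attains the optimum over all causal power-limited designs without knowing the plant.

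## 1 Introduction

Experiment design is well understood when the cost of an experiment is measured by signal power. The information matrix is affine in the spectrum of the excitation, so the design problem is convex in both open and closed loop [1–4]. Operating limits, however, usually concern amplitudes, and then the problem is not convex.

One line of work treats amplitude limits offline. Manchester [5] gave a semidefinite relaxation and a randomized binary input that retains a fraction $2/\pi$ of the relaxed information in expectation. Müller, Rojas and Goodwin [6] realized arbitrary spectra by concatenating sinusoids, which uses half of the power allowed by the limit. Binary signals have also been generated by receding-horizon search and by Markov chains [7,8]. These works do not establish when the optimal design loses nothing to the amplitude limit.

A second line chooses each input online to maximize the next information matrix [1,9,10]. Hu, Zachariah, Wigren and Stoica [11] developed such a design for closed-loop ARMAX systems, with a hard limit on the output perturbation caused by probing. Related constrained online designs appear in [12]. In the simulations of [11], a pseudorandom binary signal acts as a ceiling on accuracy. This raises two questions: what accuracy does a hard limit allow, and does the recursive design reach it?

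We address both questions for a single active limit. The contributions are as follows.

- **An exact solution.** If $n\le p/2$ and the noise contribution to the plant information is zero or sufficiently small, the hard-limited and power-limited optima over noise-independent probes coincide (Theorem 2). The order condition holds for all ARX models with equally many $a$- and $b$-parameters, under any stabilizing linear controller.
- **A sharp threshold.** With no noise contribution, the efficiency is at least an explicit function $\eta(n/p)$. This function is asymptotically best possible, and it equals one exactly when $n/p\le1/2$ (Theorem 3).
- **The limit of the one-step design.** It is equivalent to white noise, exactly for a class of loops with a bounded probe and in the small-noise limit for minimum-phase perturbations (Theorem 4). Its efficiency can be arbitrarily small.
- **An optimal recursive design** for ARX systems with a bounded probe and a low-order FIR controller, under a strict form of the condition in Theorem 2 (Theorem 5).

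The key fact is that the D-optimal information can be generated by a spectrum in which a fraction $1-n/p$ of the power is white. Rounding a sinusoid to two levels also creates white noise. When $n\le p/2$, this rounding noise is excitation that the optimal design needs anyway. Toeplitz and autoregressive descriptions of optimal inputs are classical [2,13], and our generator combines the concatenation idea of [6] with ordinary dithering. To our knowledge, the white component and its consequences are new.

Section 2 states the problem, and Section 3 determines the attainable accuracy. Section 4 treats recursive designs, and Section 5 gives examples.

*Notation:* Polynomials are in the delay operator $q^{-1}$. A polynomial is *stable* if its zeros lie in $|q|<1$, and $|E|$ means $|E(e^{i\omega})|$. Spectral densities refer to $\mu_w=d\omega/2\pi$. The measure $\nu_\omega$ puts mass $1/2$ at each of $\pm\omega$. The Poisson kernel is $P_\zeta(\omega)=(1-|\zeta|^2)/|1-\zeta e^{-i\omega}|^2$.

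## 2 Problem formulation

Consider the loop
$$
A y_t=B u_t+C e_t,\qquad u_t=-\frac{L}{M}\,y_t+d_t, \tag{1}
$$
which starts at rest at $t=0$. The reference is zero, and the probe $d_t$ is chosen after $y_t$ is measured. The polynomials $A$, $C$ and $M$ are monic, and $B=\sum_{i=1}^{n_b}b_iq^{-i}$. As in the expanded parameterization of [11], a delay is represented by leading zero coefficients. Thus $B=q^{-n_d-1}B_0$, where $B_0$ has a nonzero constant term. There are $p=n_a+n_b$ plant parameters and $n_c$ noise parameters.

**Assumption 1.** The $e_t$ are independent $\mathcal N(0,\lambda)$ variables. The polynomials $C$ and $D=AM+BL$ are stable. The polynomials $A$ and $B$ are coprime, and $\deg A=n_a\ge1$.

The gradient of the predictor of $y_{t+1}$ is
$$
\psi_t=\frac1C\,[\,u_t\cdots u_{t-n_b+1}\;\;{-y_t}\cdots{-y_{t-n_a+1}}\;\;e_t\cdots e_{t-n_c+1}\,]^\top .
$$
Put $s_t=\frac{M}{CD}d_t$ and $\sigma_t=[s_t\cdots s_{t-p+1}]^\top$. Probing changes $u_t$ by $ACs_t$ and $y_t$ by $\delta_t=BCs_t$. Hence
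$$
\psi_t=\begin{bmatrix}S\sigma_t\\0\end{bmatrix}+\psi^0_t, \tag{2}
$$
where $\psi_t^0$ is the gradient without probing and $S$ is the Sylvester matrix of $A$ and $-B$. The matrix $S$ is invertible by Assumption 1. Only its first row involves $s_t$.

We impose one limit $|x_t|\le1$, where
$$
x_t=E(q)s_t,\qquad E=VC/x_{\max},
$$
and $x_{\max}$ is the limit in physical units. The following choices are covered.

| Limited signal $x_{\max}x_t$ | $V$ | Controller |
|---|---|---|
| output perturbation $\delta_{t+n_d+1}$ | $B_0$ | any |
| perturbation of the plant input $u_t$ | $A$ | any |
| probe $d_t$ | $D$ | $M=1$ |

**Assumption 2.** $V$ has no zeros on the unit circle, and $n:=\deg E<p$.

An *experiment* is a causal, possibly randomized, probe with $\sup_t\mathbb E s_t^2<\infty$. We evaluate it along any sequence of lengths on which its time-averaged covariances converge. It is *exogenous* if it is independent of $e$. If $\mu$ is the spectral measure of $x$, the averaged covariance of $\sigma_t$ is the Toeplitz matrix
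$$
T(\mu)=\Big[\int e^{i(j-k)\omega}\,|E|^{-2}\,d\mu\Big]_{j,k=0}^{p-1}.
$$
We write $T_w=T(\mu_w)$ for the matrix obtained when $x$ is white.

Every bounded preplanned $x$ can be implemented after a finite start-up. If $V$ is stable, take $v=x_{\max}V^{-1}x$ and $d=(D/M)v$. Otherwise, set $x_t=0$ for $t<t_0$, use the bounded two-sided inverse of $V$, and set $v_t=0$ for $t<0$. This truncation changes only the first $\deg V$ samples of $x$, by an amount exponentially small in $t_0$. The limit is therefore preserved when $t_0$ is large.

For an exogenous experiment, (2) shows that the asymptotic prediction error covariance of the plant parameters is
$$
\lambda\,[S(T+\Sigma)S^\top]^{-1}.
$$
Here $S\Sigma S^\top\succeq0$ is the Schur complement of the $c$-block in the stationary covariance of $\psi_t^0$. It is proportional to $\lambda$. The D-criterion, for the plant parameters or for all parameters, is therefore equivalent to maximizing
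$$
J(T)=\det(T+\Sigma)^{1/p}. \tag{3}
$$

We also consider (3) with $\Sigma=0$. At every noise level, this is the criterion for the optimal instrumental variable method [14]. It is also the criterion for the prediction error method in open loop with a separately parameterized noise model [1].

Let $J_{\rm hard}$ be the supremum of (3) over exogenous experiments with $|x_t|\le1$ for all $t$. Let $J_{\rm pow}$ be the supremum when only the average power of $x$ is limited to one. The latter is the frequency-domain design problem, and $J_{\rm hard}\le J_{\rm pow}$.

## 3 Analysis

We first describe the power-limited optimum and then determine when a hard-limited signal attains it.

### 3.1 The optimal spectrum

Let $h\in\mathbb R^p$ contain the coefficients of $E$, padded with zeros. Then $x_t=h^\top\sigma_t$, and $h^\top T(\mu)h$ is the total mass of $\mu$. Define the affine space
$$
\mathcal T=\{T\text{ real symmetric Toeplitz}:\ h^\top Th=1\}.
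$$
By Carathéodory's theorem [15], every $T\in\mathcal T$ with $T\succeq0$ is a finite convex combination
$$
T=\sum_j\pi_jT(\nu_{\omega_j}). \tag{4}
$$

The same theorem shows that a nonzero positive semidefinite Toeplitz matrix has $h^\top Th>0$. The closed convex set $\{T\in\mathcal T:T+\Sigma\succeq0\}$ thus has no recession direction and is compact. By strict concavity, $\log\det(T+\Sigma)$ has a unique maximizer $T_\Sigma$ on this set. It satisfies
$$
\operatorname{tr}\big[(T_\Sigma+\Sigma)^{-1}(T-T_\Sigma)\big]=0\qquad(T\in\mathcal T). \tag{5}
$$
Unused power can be filled with a multiple of $T_w$, so $J_{\rm pow}\le J(T_\Sigma)$. For $\Sigma=0$, condition (5) reads
$$
\operatorname{tr}(T_0^{-1}T)=p\qquad(T\in\mathcal T). \tag{6}
$$

**Theorem 1.** *Under Assumptions 1 and 2, $T_0$ is generated by a spectral density of the form*
$$
\varphi(\omega)=\frac{p-n}{p}+\frac1p\sum_{j=1}^nP_{\zeta_j}(\omega),\qquad 0<|\zeta_j|<1. \tag{7}
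$$

*Proof.* Let $w(\omega)=[1\;e^{i\omega}\cdots e^{i(p-1)\omega}]^\top$. Taking $T=T(\nu_\omega)$ in (6) gives
$$
w^*T_0^{-1}w=p|E|^2. \tag{8}
$$

Since $T_0\succ0$, the Yule–Walker equations give a real stable polynomial $\Phi$, of some degree $m\le p-1$, such that $T_0$ is the Toeplitz matrix of the density $|\Phi|^{-2}$. Let $\zeta_1,\dots,\zeta_m$ be its zeros.

The matrix $T_0$ is the Gram matrix in $L^2(\mu_w)$ of the functions $q^{-k}/\Phi$, $0\le k<p$. Hence $w^*T_0^{-1}w/|\Phi|^2$ is the sum of the squared moduli of any orthonormal basis of their span. The Takenaka–Malmquist basis with poles $\zeta_1,\dots,\zeta_m,0,\dots,0$ is such a basis, and its squared moduli are Poisson kernels [16]. Therefore
$$
w^*T_0^{-1}w=|\Phi|^2\Big(p-m+\sum_{j=1}^mP_{\zeta_j}\Big). \tag{9}
$$

Each $|\Phi|^2P_{\zeta_j}$ is a trigonometric polynomial of degree at most $m-1$. Since $p-m\ge1$, the right side of (9) has degree exactly $m$. The right side of (8) has degree $n$, so $m=n$.

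The density $\varphi=|E|^2/|\Phi|^2$ generates $T_0$, and (8)–(9) turn it into (7). ∎

Write $\varphi_{\min}=\min_\omega\varphi(\omega)$. Poisson kernels are strictly positive, so $n\le p/2$ implies $\varphi_{\min}>1/2$.

### 3.2 Attainability under the hard limit

Let $g$ be a measurable $2\pi$-periodic waveform with $|g|\le1$ and Fourier coefficients $\hat g_l$. Its total power is $Q(g)=\sum_l|\hat g_l|^2$, and the power of its fundamental is $P(g)=2|\hat g_1|^2$.

Given a decomposition (4) of a matrix $T'$, divide time into blocks of lengths $1,2,3,\dots$. For each block, independently draw a frequency $\omega=\omega_j$ with probability $\pi_j$ and a uniform phase $\phi$. Within the block, set
$$
x_t=\operatorname{sign}\big(g(\omega t+\phi)+U_t\big), \tag{10}
$$
where the $U_t$ are independent and uniform on $[-1,1]$.

**Lemma 1.** *The signal (10) has, in the mean and almost surely, a spectral measure $\mu$ with*
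$$
T(\mu)\succeq(1-Q(g))\,T_w+P(g)\,T'.
$$
*For $g=\cos$, we have $T(\mu)=(T_w+T')/2$.*

*Proof.* Given $(\omega,\phi)$, the samples in a block are independent with means $g(\omega t+\phi)$. At a lag $k\ne0$ within a block,
$$
\mathbb E\,x_tx_{t+k}=\sum_j\pi_j\sum_l|\hat g_l|^2e^{il\omega_jk}.
$$
At lag zero the value is one. Only $O(\sqrt N)$ of the first $N$ pairs at a fixed lag cross a block boundary. Thus
$$
\mu=(1-Q(g))\mu_w+\sum_j\pi_j\sum_l|\hat g_l|^2\,\nu_{l\omega_j}.
$$
Keeping only $l=\pm1$ proves the inequality. For $g=\cos$ nothing is discarded.

The sums of lagged products within different blocks are independent, and the $m$th sum is bounded by $m$. The first $m$ blocks contain about $m^2/2$ samples. Since $\sum_m m^2/m^4<\infty$, Kolmogorov's strong law gives almost sure convergence. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that*
$$
T_\Sigma\succeq\tfrac12T_w. \tag{11}
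$$
*Then an exogenous experiment with $|x_t|\le1$ for all $t$, and $x_t=\pm1$ after a finite start-up, attains $T_\Sigma$. In particular,*
$$
\boxed{J_{\rm hard}=J_{\rm pow}.}
$$

*(b) Condition (11) holds if $n\le p/2$ and*
$$
\operatorname{tr}(T_w^{-1}\Sigma)\le\frac{2\varphi_{\min}-1}{3}. \tag{12}
$$
*It is strict if (12) is strict. In particular, it holds whenever $n\le p/2$ and $\Sigma=0$.*

*Proof.* (a) The matrix $T'=2T_\Sigma-T_w$ is positive semidefinite and belongs to $\mathcal T$. Lemma 1 with $g=\cos$ realizes $T_\Sigma$. Hence $J(T_\Sigma)\le J_{\rm hard}\le J_{\rm pow}\le J(T_\Sigma)$.

(b) Theorem 1 gives $T_0\succeq\varphi_{\min}T_w$. Define
$$
\Delta=T_0^{-1/2}(T_\Sigma-T_0)T_0^{-1/2},\qquad Z=T_0^{-1/2}\Sigma T_0^{-1/2},\qquad X=\Delta+Z,
$$
and put $z=\operatorname{tr}Z$. Note that $I+X\succ0$. Conditions (6) and (5) give $\operatorname{tr}\Delta=0$ and $\operatorname{tr}[(I+X)^{-1}\Delta]=0$. Subtracting and using $\Delta=X-Z$, we obtain
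$$
\operatorname{tr}[X^2(I+X)^{-1}]=\operatorname{tr}[ZX(I+X)^{-1}]. \tag{13}
$$

Let $\chi_+$ and $\chi_-$ be the largest and smallest eigenvalues of $X$. Since $\operatorname{tr}X=z\ge0$, we have $\chi_+\ge0$. The right side of (13) is at most $z\chi_+/(1+\chi_+)$. If $\chi_-<0$, it follows that
$$
\chi_-^2\le\frac{\chi_-^2}{1+\chi_-}\le\frac{z\chi_+-\chi_+^2}{1+\chi_+}\le\frac{z^2}{4}.
$$
Thus $X\succeq-\frac z2I$ and $\Delta\succeq-\frac{3z}2I$.

By (12), $z\le(2\varphi_{\min}-1)/(3\varphi_{\min})$. Consequently,
$$
T_\Sigma\succeq\big(1-\tfrac{3z}2\big)\varphi_{\min}T_w\succeq\tfrac12T_w.
$$
The last inequality is strict when (12) is strict. ∎

The left side of (12) is proportional to $\lambda/x_{\max}^2$. Exactness therefore holds on a whole interval of noise levels. The right side is at least $(p-2n)/(3p)$, whatever the poles and zeros. At any other noise level, (11) can be checked by solving a convex problem in $p-1$ variables.

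**Remark 1 (integral action).** The perturbations of the plant input and output are bounded in this construction. The probe is also bounded if $M$ is stable. If $M$ is $1-q^{-1}$ times a stable polynomial and (11) is strict, a bounded probe is obtained as follows.

Choose a simplex in $\mathcal T$ whose vertices dominate $T_w/2$ and whose interior contains $T_\Sigma$. For each vertex, use (10) on blocks of a fixed length $m$, each followed by its negative. The resulting matrices tend to the vertices as $m\to\infty$, so for some $m$ their convex hull contains $T_\Sigma$. Pairs of blocks are independent and have zero mean. Drawing the vertex at random for each pair therefore realizes $T_\Sigma$. The partial sums of $x$ are bounded by $m$, so $d$ is bounded.

For the following class, the comparison extends to probes that depend on the noise.

**Assumption 3.** The model is ARX ($n_c=0$), the limited signal is $d$, and the controller has $M=1$ and $\deg L<n_a$. This includes open loop and proportional control.

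**Proposition 1.** *Under Assumptions 1 and 3, every experiment with average power at most one has averaged gradient covariance $S(T+\Sigma)S^\top$ with $J(T)\le J(T_\Sigma)$. Hence, under (11), the binary probe of Theorem 2 is D-optimal among all causal power-limited experiments.*

*Proof.* Put $\tilde\sigma_t=S^{-1}\psi_t$. By (1), the last $p-1$ entries of $\psi_{t+1}$ are a fixed linear function of $(\psi_t,e_{t+1})$. The same holds for $\tilde\sigma$, because $S$ is block triangular. On noise-free trajectories $\tilde\sigma_t=\sigma_t$, and this vector ranges over all of $\mathbb R^p$. It follows that, for a fixed vector $k$,
$$
(\tilde\sigma_{t+1})_{2:p}=(\tilde\sigma_t)_{1:p-1}+ke_{t+1}.
$$

By causality, the averaged covariance $Y$ of $\tilde\sigma$ satisfies
$$
Y_{2:p,\,2:p}=Y_{1:p-1,\,1:p-1}+\lambda kk^\top .
$$
So does $\Sigma$, which is the covariance for $d=0$. Hence $T=Y-\Sigma$ is Toeplitz.

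Moreover, $d_t=u_t+Ly_t$ is linear in $\psi_t$. Comparison with noise-free trajectories gives $x_t=h^\top\tilde\sigma_t$. Thus $h^\top\Sigma h=0$ and $h^\top Th\le1$. Adding a nonnegative multiple of $T_w$ moves $T$ into the set over which $T_\Sigma$ is optimal, without decreasing $J$. ∎

### 3.3 The cost of the limit at other orders

For $0\le\kappa\le\infty$, let $g_\kappa$ be $\kappa\cos(\cdot)$ clipped to $[-1,1]$. Its power $Q_\kappa$ increases continuously from $0$ to $1$. Define $F$ by $F(Q_\kappa)=P(g_\kappa)$, and set
$$
\eta(\beta)=\max_{0\le Q\le1}\Big(\frac{F(Q)}{\beta}\Big)^{\beta}\Big(\frac{1-Q}{1-\beta}\Big)^{1-\beta},\qquad0<\beta<1. \tag{14}
$$

**Lemma 2.** *The function $F$ is continuous, increasing and concave. Every waveform with $|g|\le1$ satisfies $P(g)\le F(Q(g))$. Moreover, $\eta(\beta)=1$ for $\beta\le1/2$ and $\eta(\beta)<1$ for $\beta>1/2$.*

*Proof.* Shift $g$ so that its fundamental is $a(g)\cos(\cdot)$ with $a(g)\ge0$. Among values in $[-1,1]$, the waveform $g_\kappa$ minimizes $g^2-2\kappa g\cos$ pointwise. Averaging gives
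$$
Q(g)-\kappa a(g)\ge Q_\kappa-\kappa a(g_\kappa).
$$
Choosing $\kappa$ with $Q_\kappa=Q(g)$ proves the inequality when $0<Q(g)<1$. The endpoint cases are immediate.

Differentiation gives $dQ_\kappa=\kappa\,da(g_\kappa)$, so
$$
F'(Q_\kappa)=\frac{a(g_\kappa)}\kappa=2\int\min\Big(\cos^2\omega,\frac{|\cos\omega|}\kappa\Big)d\mu_w .
$$
This is positive and nonincreasing in $\kappa$, and it equals one exactly for $\kappa\le1$. Hence $F$ is concave, $F(Q)=Q$ for $Q\le1/2$, and $F(Q)<Q$ otherwise.

By the weighted arithmetic–geometric mean inequality, the expression in (14) is at most $F(Q)+1-Q\le1$. It equals one exactly when $F(Q)=Q=\beta$. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\Sigma=0$ and $n\ge1$. Then*
$$
J_{\rm hard}\ge\eta(n/p)\,J_{\rm pow}.
$$
*The bound is asymptotically sharp: if $p\to\infty$, $n$ is even and $n/p\to\beta\in(0,1)$, the infimum of $J_{\rm hard}/J_{\rm pow}$ over stable $E$ of degree $n$ tends to $\eta(\beta)$.*

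*Proof of the lower bound.* Put $\beta=n/p$. By (7), $T_0=(1-\beta)T_w+\beta T'$ with $T'\in\mathcal T$ and $T'\succeq0$. The eigenvalues $\alpha_i$ of $(1-\beta)T_0^{-1}T_w$ lie in $[0,1]$. By (6), their sum is $(1-\beta)p$.

Apply Lemma 1 to $T'$ with $g=g_\kappa$, and write $Q=Q_\kappa$. Then
$$
\frac{\det T(\mu)}{\det T_0}\ge\prod_i\Big(\alpha_i\frac{1-Q}{1-\beta}+(1-\alpha_i)\frac{F(Q)}\beta\Big)
\ge\Big(\frac{1-Q}{1-\beta}\Big)^{(1-\beta)p}\Big(\frac{F(Q)}\beta\Big)^{\beta p},
$$
where the second step applies the weighted arithmetic–geometric mean inequality to each factor. Maximizing over $\kappa$ proves the bound. ∎

Sharpness is proved in Appendix A. It already occurs for open-loop ARX systems, since either $A$ or $B_0$ can be taken proportional to any stable $E$.

## 4 Recursive design methods

### 4.1 The one-step design

The design of [11] chooses $d_t$, subject to the limits, to maximize
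$$
\det\Big(\Lambda+\sum_{i\le t}\psi_i\psi_i^\top\Big),\qquad\Lambda\succ0. \tag{15}
$$
We study it with the single limit $|x_t|\le1$, evaluating the gradient and the limit at the true parameters. Under Assumption 3 neither depends on the parameters, so there the result concerns the implemented algorithm itself.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $V$ be stable, and choose $d_t$ by (15), with ties broken arbitrarily.*

*(a) There is a constant $K$, independent of $\lambda\in(0,1]$, such that almost surely*
$$
\limsup_{N\to\infty}\Big\|\frac1N\sum_{t<N}\sigma_t\sigma_t^\top-T_w\Big\|\le K\lambda^{1/4}.
$$

*(b) Suppose that the limited signal is $d$, that $M=1$ and $n_c<n_b$, and that either $L=0$ or $n_c+\deg L<n_a$. Then, at every noise level, $N^{-1}\sum_{t<N}\psi_t\psi_t^\top$ converges almost surely to the same matrix as under independent equiprobable probes $\pm x_{\max}$.*

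*Proof.* Let $\xi_t$ consist of all entries of $\psi_t$ except the first. It does not depend on $d_t$. Define
$$
z_t=[\,h^\top S^{-1}\;\;0\,]\psi_t=x_t+\varepsilon_t ,
$$
where $\varepsilon_t$ is a fixed linear function of $\psi_t^0$. The constant term of $E$ is nonzero, so $\psi_t\mapsto(z_t,\xi_t)$ is invertible. This change of coordinates leaves the rule (15) unchanged.

Write the transformed matrix in (15) as $\begin{bmatrix}m_t&c_t^\top\\c_t&X_t\end{bmatrix}$, and put $r_t=m_t-c_t^\top X_t^{-1}c_t$. The recursive least-squares identity is
$$
r_t=r_{t-1}+\frac{f_t^2}{1+l_t},\qquad f_t=z_t-c_{t-1}^\top X_{t-1}^{-1}\xi_t,\qquad l_t=\xi_t^\top X_{t-1}^{-1}\xi_t .
$$
The determinant is $r_t\det X_t$, so the design maximizes $|f_t|$. As $x_t$ ranges over an interval of length two, the maximizer has $x_t=\pm1$ and $|f_t|\ge1$. Using $l/(1+l)\le\log(1+l)$ and $\det X_t=(1+l_t)\det X_{t-1}$, we get
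$$
c_N^\top X_N^{-1}c_N=m_N-r_N\le\sum_{t\le N}(z_t^2-1)+\log\det X_N+O(1). \tag{16}
$$
Since $E$ is stable, $\sigma_t$ is bounded. Hence $X_N=O(N)$ almost surely, and the logarithmic term is $O(\log N)$.

(a) The average of $\|\psi_t^0\|^2$ converges to a constant multiple of $\lambda$. The upper limit of the average of $z_t^2-1$ is therefore $O(\sqrt\lambda)$, and (16) gives $\limsup\|c_N\|/N=O(\lambda^{1/4})$.

Let $\sigma'_t=[s_{t-1}\cdots s_{t-p+1}]^\top$. By (2) and the Cauchy–Schwarz inequality, the average of $x_t\sigma_t'$ is $O(\lambda^{1/4})+o(1)$.

Since $n<p$, the equation $Es=x$ has the form $\sigma'_{t+1}=G\sigma'_t+kx_t$ with $G$ stable. The sample covariance $Y_N$ of $\sigma'$ thus satisfies
$$
Y_N=GY_NG^\top+kk^\top+O(\lambda^{1/4})+o(1).
$$
Without the error terms, this is the Lyapunov equation for white $x$, and the Lyapunov operator is invertible. The claim follows because $\sigma_t$ is a fixed linear function of $(x_t,\sigma'_t)$.

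(b) Write $u^f=u/C$, $y^f=y/C$ and $e^f=e/C$. By the order conditions, $d_t=Cu^f_t+CLy^f_t$ is a linear function of the first $p$ entries of $\psi_t$. Comparison with noise-free trajectories gives $z_t=x_t$. Now (16) yields $c_N/N\to0$.

The equations
$$
Ay^f=Bu^f+e,\qquad C(u^f+Ly^f)=d,\qquad Ce^f=e
$$
give a recursion $\xi_{t+1}=G\xi_t+kx_t+k'e_{t+1}$ with new matrices $G,k,k'$. Its homogeneous solutions are eventually annihilated by the stable polynomial $CD$, so $G$ is stable. The average of $e_{t+1}(x_t,\xi_t)$ tends to zero by the martingale strong law. Hence $X_N/N$ converges to the unique solution of
$$
X=GXG^\top+kk^\top+\lambda k'k'^\top .
$$
Independent signs give the same equation and the same zero cross-covariance. ∎

The mechanism resembles covariate balancing in sequential clinical trials [17]. The rule removes the correlation between the new input and the past. Yet this correlation is what drives the slow modes of a dynamical system.

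**Remark 2.** Let $\Sigma=0$, and let $\rho$ be the largest modulus of a zero of the stable polynomial $E$. The identity (9), applied to $T_w$ and $E$, gives $\operatorname{tr}[T_w^{-1}T(\nu_\omega)]\ge(1+\rho)/(1-\rho)$ at the angle $\omega$ of that zero. Lemma 1 realizes $(T_w+T(\nu_\omega))/2$. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,
$$
\frac{J(T_w)}{J_{\rm hard}}\le2\Big(\frac{1-\rho}{1+\rho}\Big)^{1/p}.
$$
White excitation is thus arbitrarily inefficient as $\rho\to1$.

### 4.2 An optimal recursive design

Under Assumption 3, the generator (10) can be tuned from the data. At the start of each block, compute least-squares estimates of the plant parameters $\theta$ and of $\lambda$. If the estimated system satisfies Assumption 1 and (11), decompose $2\widehat T_\Sigma-\widehat T_w$ as in (4) and draw a frequency from this decomposition. Otherwise use $\omega=\pi/2$. Draw a uniform phase and apply
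$$
\boxed{d_t=x_{\max}\operatorname{sign}\big(\cos(\omega t+\phi)+U_t\big).} \tag{17}
$$
The limit holds at every sample, whatever the estimates. Appendix B summarizes the procedure.

**Theorem 5.** *Let Assumptions 1 and 3 hold, and let (11) be strict for the true system. Under (17),*
$$
\frac1N\sum_{t<N}\psi_t\psi_t^\top\to R:=S(T_\Sigma+\Sigma)S^\top\quad\text{almost surely},
$$
*and $\sqrt N(\hat\theta_N-\theta)\Rightarrow\mathcal N(0,\lambda R^{-1})$. By Proposition 1, no causal power-limited experiment has a larger information determinant, even if it is designed with the plant known.*

*Proof.* Let $\mu_m\ge\mu_w/2$ be the spectrum designed for block $m$. Let $\bar\mu_N$ be the length-weighted average of these spectra up to time $N$.

For a fixed lag $k$, sum each of
$$
x_tx_{t+k}-\int e^{ik\omega}d\mu_m\qquad\text{and}\qquad x_te_{t+k}
$$
over the pairs inside block $m$. Both sums are martingale differences in $m$, with second moments $O(m^2)$. Their cumulative sums are $o(m^2)$ almost surely. Pairs that cross block boundaries, and those in the last incomplete block, number $O(\sqrt N)$ and contribute $o(N)$.

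Since $\psi$ is a stable linear filter of $(x,e)$, it follows that
$$
\frac1N\sum_{t<N}\psi_t\psi_t^\top=S\big(T(\bar\mu_N)+\Sigma\big)S^\top+o(1). \tag{18}
$$
The leading term is bounded and dominates $ST_wS^\top/2\succ0$. Also $\sum_{t<N}\psi_te_{t+1}=o(N)$. Hence the estimates of $\theta$ and $\lambda$ are strongly consistent.

The maximizer $T_\Sigma$ is nondegenerate, so it depends continuously on $(\theta,\lambda)$. The estimated system therefore satisfies Assumption 1 and (11) for all large $m$. Moreover, $|\widehat E|^{-2}\to|E|^{-2}$ uniformly, so $T(\mu_m)\to T_\Sigma$. Substitution in (18) proves the first claim. The martingale central limit theorem for least squares [18] gives the second. ∎

## 5 Examples

### 5.1 Orders and efficiencies

For the output perturbation limit, the condition $n\le p/2$ holds when
$$
2(\deg B_0+n_c)\le n_a+n_b.
$$
Both test systems in [11] satisfy it. They have $(n,p)=(3,6)$ and $(2,4)$ before delay parameters are added, and such parameters only increase $p$. For the input perturbation limit, it suffices that $n_a+2n_c\le n_b$.

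Beyond the threshold, the loss grows slowly. Evaluating (14) gives the following rounded values.

| $n/p$ | $\le0.5$ | $0.607$ | $0.720$ | $0.848$ | $\to1$ |
|---|---|---|---|---|---|
| maximizing $\kappa$ | $\le1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $\to\infty$ |
| $\eta(n/p)$ | $1$ | $0.998$ | $0.984$ | $0.943$ | $8/\pi^2$ |

### 5.2 A first-order system

Let $y_{t+1}=\rho y_t+bd_t+e_{t+1}$, with $0<|\rho|<1$, $b\ne0$ and $|d_t|\le1$. Here $(n,p)=(1,2)$. At full power, let $c$ be the average of $d_ty_t$. The determinant of the gradient covariance is
$$
\frac{b^2+\lambda+2\rho bc}{1-\rho^2}-c^2 .
$$
Its maximizer $c=\rho b/(1-\rho^2)$ does not depend on $\lambda$. Since $c$ determines $T\in\mathcal T$, we have $T_\Sigma=T_0$. Theorems 2(a) and 5 therefore apply at every noise level.

By Theorem 4(b), the one-step design gives $c=0$. Its efficiency relative to (17) is exactly
$$
\Big(1+\frac{\rho^2b^2}{(b^2+\lambda)(1-\rho^2)}\Big)^{-1/2}.
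$$
For $\rho=0.99$ and $\lambda=b^2$, this is about $0.20$. With the same two input levels, the one-step design asymptotically needs five times as many samples to reach the same covariance determinant.

## 6 Conclusion

When $n\le p/2$ and the noise contribution is zero or satisfies (12), one hard perturbation limit costs nothing relative to the D-optimal frequency-domain design. The optimum is found by a convex program and generated by dithered sinusoids. With no noise contribution, the ratio $1/2$ is asymptotically sharp, and (14) gives the worst-case loss beyond it. In the cases covered by Theorem 4, the one-step design supplies only white excitation.

All results concern long experiments and a single active limit. We have not determined the optimum with two active limits, or when (11) fails. For the output limit, the design assumes a known model and is compared with noise-independent probes. The results for unknown plants and arbitrary causal probes require Assumption 3.

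## Appendix A. Proof of sharpness in Theorem 3

Let $\mathcal M$ be the set of spectral measures of stationary processes with values in $[-1,1]$. It is weakly compact, because the stationary laws on $[-1,1]^{\mathbb Z}$ form a weakly compact set. The spectral measure of every hard-limited experiment belongs to $\mathcal M$: average the laws of its time shifts and take a weak limit.

Fix $\omega_0\in(0,\pi)$ with $\omega_0/\pi$ irrational.

**Step 1: the power at one frequency.** For $\mu\in\mathcal M$, put $Q=\sum_{l\in\mathbb Z}\mu(\{l\omega_0\})$, with frequencies taken modulo $2\pi$. We claim that
$$
\mu(\{\pm\omega_0\})\le F(Q). \tag{19}
$$

Let $x$ be a corresponding process. The mean-square limits
$$
Z_l=\lim_{N\to\infty}\frac1N\sum_{t<N}x_te^{-il\omega_0t}
$$
satisfy $\mathbb E|Z_l|^2=\mu(\{l\omega_0\})$. With $K_m\ge0$ the Fejér kernel, define
$$
g^{(m)}(\phi)=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)Z_le^{il\phi}=\lim_{N\to\infty}\frac1N\sum_{t<N}x_tK_m(\phi-\omega_0t).
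$$
The average of $K_m(\phi-\omega_0t)$ tends to one, so $|g^{(m)}|\le1$ almost surely. Lemma 2 and Jensen's inequality give $\mathbb E P(g^{(m)})\le F(\mathbb E Q(g^{(m)}))$. Letting $m\to\infty$ proves (19).

**Step 2: lightly damped systems.** Fix $p$ and an even $n$. Put $r=p-n$ and $\beta_p=n/p$. Let $I_p$ be the closed $1/p$-neighborhood of $\{\pm\omega_0\}$. Choose $n$ distinct frequencies $\omega_j$ in its interior, in pairs of opposite sign, and let
$$
E_\rho=\prod_{j=1}^n(1-\rho e^{i\omega_j}q^{-1}),\qquad0<\rho<1.
$$

By partial fractions, the functions $q^{-k}/E_\rho$, $0\le k<p$, span the same complex space as
$$
1,\;q^{-1},\;\dots,\;q^{-(r-1)},\qquad H_j=\frac{1-\rho}{1-\rho e^{i\omega_j}q^{-1}}\quad(1\le j\le n).
$$
Thus $\det T(\mu)$ is proportional to their Gram determinant $\Gamma_\rho(\mu)$ in $L^2(\mu)$, with a factor independent of $\mu$.

Let $\gamma_r(\mu)$ be the $r$th root of the Gram determinant of the first $r$ functions. The inequalities of Fischer and Hadamard, followed by the arithmetic–geometric mean inequality, give
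$$
\Gamma_\rho(\mu)\le\gamma_r(\mu)^r\Big(\frac1n\int\sum_j|H_j|^2\,d\mu\Big)^n .
$$
As $\rho\to1$, the sum $\sum_j|H_j|^2$ is at most $1+o(1)$ everywhere and tends to zero uniformly outside $I_p$. The integral is therefore at most $\mu(I_p)+o(1)$, uniformly over $\mathcal M$.

For comparison, take the power-limited design
$$
\mu^\circ=\frac rp\,\mu_w+\frac1p\sum_{j=1}^n\nu_{\omega_j},
$$
which has mass $1/p$ at each $\omega_j$. In $L^2(\mu^\circ)$, the function $H_j$ tends to the indicator of $\{\omega_j\}$. Hence $\Gamma_\rho(\mu^\circ)\to p^{-n}(r/p)^r$. It follows that
$$
\inf_E\frac{J_{\rm hard}}{J_{\rm pow}}\le\sup_{\mu\in\mathcal M}\Big(\frac{\mu(I_p)}{\beta_p}\Big)^{\beta_p}\Big(\frac{\gamma_r(\mu)}{1-\beta_p}\Big)^{1-\beta_p}. \tag{20}
$$

**Step 3: large orders.** Let $p\to\infty$ with $\beta_p\to\beta\in(0,1)$, so that $r\to\infty$. Choose $\mu_p$ within $1/p$ of the supremum in (20). Pass to a subsequence that realizes the upper limit and on which $\mu_p\to\mu\in\mathcal M$ weakly. Let $Q$ be defined from $\mu$ as in Step 1. The portmanteau theorem and (19) give
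$$
\limsup\mu_p(I_p)\le\mu(\{\pm\omega_0\})\le F(Q).
$$

For each fixed $k$, the function $\gamma_k$ is weakly continuous. It is nonincreasing in $k$, being a geometric mean of successive prediction error variances. By Szegő's theorem [15], $\gamma_k(\mu)$ tends to $\exp\int\log\mu'\,d\mu_w$, where $\mu'$ is the density of the absolutely continuous part of $\mu$. Jensen's inequality now gives
$$
\limsup\gamma_r(\mu_p)\le\inf_k\gamma_k(\mu)\le\int\mu'\,d\mu_w\le1-Q .
$$

The upper limit of (20) is therefore at most $\eta(\beta)$. Together with the lower bound and the continuity of $\eta$, this completes the proof. ∎

## Appendix B. Algorithmic summary

Under Assumption 3, repeat the following for blocks $m=1,2,\dots$.

1. Update the least-squares estimates of $\theta$ and $\lambda$.
2. Form $\widehat E$, $\widehat\Sigma$ and $\widehat T_w$. Compute $\widehat T_\Sigma$ by maximizing $\log\det(T+\widehat\Sigma)$ over $T\in\widehat{\mathcal T}$ with $T+\widehat\Sigma\succ0$.
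3. If $2\widehat T_\Sigma-\widehat T_w\succeq0$, decompose it as in (4) and draw $\omega=\omega_j$ with probability $\pi_j$. If this test fails, or the estimates are unavailable or violate Assumption 1, set $\omega=\pi/2$.
4. Draw a uniform phase $\phi$, and apply (17) for the next $m$ samples.
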